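# Editing the Context Makes Routing a Server Problem: Tower Bounds for the Switching Tax and for Generalised $k$-Server

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-turn LLM router pays a switching tax on the part of each prompt that the chosen model has not cached. When the harness truncates, summarises or swaps context, the $K$ models are left at different nodes of the prefix tree, and routing contains the weighted $k$-server problem on trees. We determine how well an online router can do when each model caches its last prompt, the current step's charges are known, and prompts do not depend on the routing. The generalised work function algorithm stays within a factor of the hindsight optimum that depends on $K$ alone, for all prices, retention levels, capabilities and edits. The factor is a tower of twos of height $K+O(\log^*K)$. A tower is necessary: with full retention, free cache reads, widely spread write prices and a large vocabulary, even a randomised router loses a tower of height $K-O(1)$. Both bounds also hold for the weighted and generalised $k$-server problems, in the worst case over metric spaces. To our knowledge, no ratio depending only on $k$ was known for either problem when $k\ge3$, and the best lower bound was doubly exponential.

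## 1 Introduction

A router chooses a model at each step of an agent loop, and each choice changes what later steps cost. Anonymous (2026) measure this effect on live APIs and call it the switching tax. They find that when the context is compacted or swapped, cache reads follow the prefix shared with the model's previous call. Their competitive guarantee does not cover such edits. It needs a growing context and ordered tiers, restricts the benchmark, and depends on context growth and a ratio of taxes. We ask whether any guarantee survives without these conditions.

**The bill under edits.** Let $z_t$ be the prompt at step $t$, and let $c_{\rm seen}(i)$ be the length of the prefix it shares with model $i$'s previous prompt. Calling $i$ costs

$$p_i^{\rm cw}|z_t|-\big(p_i^{\rm cw}-p_i^{\rm cr}\big)\,\tilde q\;\phi_i\big(c_{\rm seen}(i)\big)+\pi_t(i).\tag{1}$$

Here $p_i^{\rm cw}$ and $p_i^{\rm cr}$ are the write and read prices. The factor $\tilde q$ is 1 if the previous step also used $i$, and is the retention $q_i$ otherwise. The function $\phi_i$ accounts for cache blocks, and $\pi_t(i)$ collects all other charges (§3).

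**Models are servers.** At full retention, each model is a server standing at its last prompt in the prefix tree. A call moves it to the new prompt at its own price per token. Servers with different prices give the weighted $k$-server problem (Fiat & Ricklin, 1994). Giving each server its own metric space yields the generalised $k$-server problem (Koutsoupias & Taylor, 2004). Whether these problems admit a ratio depending only on $k$ is a long-standing question, and a routing guarantee that is free of the price sheet requires answering it on trees.

**Contributions.** We answer it for all metric spaces and find the height of the tower up to a $\log^*$ term (Table 1). Write $\mathrm{tow}(0)=1$ and $\mathrm{tow}(h+1)=2^{\mathrm{tow}(h)}$, and let $\log^*x$ be the least $h$ with $\mathrm{tow}(h)\ge x$.

Table 1: Claims and their basis. Lower bounds are for suitable weights and $k,K\ge4$.

| claim | ratio | basis |
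|---|---|---|
| Generalised $k$-server is competitive on all metrics | $\le\mathrm{tow}(k+\log^*k+O(1))$ | Thm. 1 |
| So is routing under Eq. 1 | $\le\mathrm{tow}(K+\log^*K+O(1))$ | Cor. 1 |
| Weighted $k$-server on a star, randomised | $\ge\mathrm{tow}(k-4)/6$ | Thm. 2 |
| Weighted $k$-server on a line, deterministic | $\ge\mathrm{tow}(k-3)/4$ | Thm. 2 |
| Routing inherits both lower bounds at $q=1$ with free reads | as above, with $k=K$ | Cor. 2 |

## 2 Related Work

**Cache-aware routing.** Eq. 1 follows the billing model of Anonymous (2026). Their threshold theorem measures cost above a warm floor and has no dependence on $K$, so Cor. 1 does not subsume it. Agarwal et al. (2026) and Xue et al. (2026) build routers that track each model's reusable prefix.

**Server problems.** With equal weights the work function algorithm is $(2k-1)$-competitive (Koutsoupias & Papadimitriou, 1995). With unequal weights on a uniform metric, the deterministic ratio is doubly exponential (Fiat & Ricklin, 1994; Bansal et al., 2017). The randomised ratio there is at least exponential (Ayyadevara & Chiplunkar, 2021) and at most $\exp(O(k^2))$ (Bijoy et al., 2026). Bansal et al. (2018) treat generalised $k$-server on uniform and weighted uniform metrics. On arbitrary metrics, Sitters & Stougie (2006) obtain a constant ratio for $k=2$, and Sitters (2014) shows that the generalised work function algorithm also achieves one. Burley (1996) analyses that algorithm for a single server chasing sets of bounded size.

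**Ideas we build on.** Our analysis uses the standard extended-cost accounting for work functions. A potential that minimises work function values and slack terms over a tuple of states follows Sitters (2014). Using light servers to force the position of a heavy one is the pattern of the uniform-metric lower bounds above. The new ingredients are the guide game (App. B.2), its use in the potential (App. B.3), and a construction in which each added server contributes an exponential (App. B.4).

## 3 The Switching Tax as a Chasing Problem

**Billing.** Model $i$ has prices $0\le p_i^{\rm cr}\le p_i^{\rm cw}$, retention $q_i\in[0,1]$, and a non-decreasing function $\phi_i$ with $0\le\phi_i(c)\le c$. The identity gives plain prefix billing. The choice $\phi_i(c)=B\lfloor c/B\rfloor\mathbf 1\{c\ge M\}$ gives a cache block $B$ and a minimum prefix $M$. Caches start empty and do not expire.

Before choosing, the router sees $z_t$ and the charges $\pi_t(i)\in[0,\infty]$, at least one of which is finite. These cover output and any quality penalty, and an infinite charge marks a model that cannot do the step. Prompts and charges are arbitrary, and OPT is the cheapest schedule for the same sequence.

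**Chasing.** Let $V=V_1\times\dots\times V_k$ be a product of metric spaces, with $d(x,y)=\sum_i d_i(x_i,y_i)$. An *option* prescribes values for one or more coordinates. A *request* lists between 1 and $\ell$ options, and we identify it with the set $S\subseteq V$ of states that match at least one. In *$(k,\ell)$-chasing*, an algorithm starts at $s_0$, moves into each request as it arrives, and pays the distance travelled.

Generalised $k$-server is the case $\ell=k$ in which option $i$ prescribes coordinate $i$. In weighted $k$-server, the $V_i$ are scaled copies of one space and all options name the same point.

Our upper bounds are *strict*, meaning $\mathrm{ALG}\le f\cdot\mathrm{OPT}$ with no additive term. Our lower bounds hold even when an additive constant is allowed. The randomised ones use an oblivious adversary.

**Proposition 1 (Reduction).** *An algorithm with strict ratio $f$ for $(K+1,K)$-chasing gives a router with strict ratio $2f$ under Eq. 1.*

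## 4 A Policy with a Guarantee

**Setting.** The work function $w_t(x)$ is the least cost of serving the first $t$ requests and ending at $x$. For $\lambda\in(0,1)$, the generalised work function algorithm $\mathrm{WFA}_\lambda$ moves to

$$s_t\in\arg\min_x\{w_t(x)+\lambda\,d(s_{t-1},x)\}.\tag{2}$$

**Theorem 1 (A ratio free of the metric).** *For all $k,\ell\ge1$ and $\lambda\in(0,1)$ there is a finite $f(k,\ell,\lambda)$ such that $\mathrm{WFA}_\lambda$ has strict ratio $f(k,\ell,\lambda)$ for $(k,\ell)$-chasing on every product of metric spaces. Moreover,*

$$f(k,\ell,\tfrac12)\le\mathrm{tow}\big(k+\log^*(k+\ell)+O(1)\big).$$

**Corollary 1 (Routing).** *In the model of §3, a deterministic router has strict ratio $2f(K+1,K,\frac12)$ for all prices, retention levels, prompts and charges.*

The proof selects a bounded number of reference states from the work function. A request that contains all of them also contains the algorithm's state. A request that misses one raises a potential, and the potential never exceeds a constant times OPT.

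The difficulty is to decide when a state is redundant given earlier references. The natural test asks whether every request containing the references contains the state. That test is unstable, because an arbitrarily small move of a reference can change its answer. We replace it by a game in which the references move as *guides* and a *follower* must serve whatever they all serve. The initial budget the follower needs is a Lipschitz measure of redundancy. Proofs are in App. B.

## 5 The Tower Is Necessary

A *star* is a union of unit intervals glued at one endpoint.

**Theorem 2 (Lower bounds).** *Let $k\ge4$.*

*(i) There are weights and a finite subset of a star on which every randomised algorithm for weighted $k$-server has ratio at least $\mathrm{tow}(k-4)/6$.*

*(ii) There are weights and a finite subset of the line on which every deterministic algorithm has ratio at least $\mathrm{tow}(k-3)/4$.*

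**Corollary 2 (Routing).** *Let $K\ge4$, $q_i=1$, $\phi_i(c)=c$, $p_i^{\rm cr}=0$ and $\pi_t\equiv0$. For suitable write prices and a large enough vocabulary, every randomised router has ratio at least $\mathrm{tow}(K-4)/6$. For suitable write prices, every deterministic router has ratio at least $\mathrm{tow}(K-3)/4$, even when all prompts are prefixes of one text.*

Suppose some light servers can force a heavier one into any chosen set of $n$ points. One more server, moving on $n-1$ length scales, raises this number to $2^{n-1}$. Uniform metrics have a single length scale, so the construction does not apply to them.

## 6 Conclusion

Routing with edited contexts has a competitive ratio that depends only on the size of the pool. For routing and for weighted and generalised $k$-server, the optimal worst-case ratio is a tower of height $(1+o(1))k$, with or without randomisation.

The result is structural, and its constants are not practical. If $p_i^{\rm cr}\ge\delta p_i^{\rm cw}$ for all $i$, then choosing the lowest uncached price already has ratio $1/\delta$. The lower bound shows that a useful worst-case guarantee needs some such restriction on prices, retention or edits.

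## A Notation

Write $[n]=\{1,\dots,n\}$ and $\beta_i=p_i^{\rm cw}-p_i^{\rm cr}$. In App. B.4, $\beta_i$ is the weight of server $i$. For a 1-Lipschitz function $w$, a state $x$ is *dominated* if $w(x)=w(y)+d(x,y)$ for some $y\ne x$. The upper bound uses the constants

$$m_0=2\ell+1,\qquad m_h=m_0\,2^{(m_{h-1})^h},\qquad m=m_k,\qquad D=k\binom m2,\qquad L_*=1+2D^2.$$

We also use Ramsey's theorem for triples. For all $a,b\ge2$ there is $N\le2^{2^{(ab)^{O(1)}}}$ such that every $a$-colouring of the triples of $[N]$ has a $b$-element set whose triples share one colour (Erdős & Rado, 1952).

## B Proofs

### B.1 Proposition 1

For $i\in[K]$, let $V_i$ be the prefix tree in which a string $z$ has depth $q_i\beta_i\phi_i(|z|)$. Let $V_0$ consist of $K$ prefix trees glued at their roots, where $z$ has depth $(1-q_i)\beta_i\phi_i(|z|)$ in copy $i$. At every node of $V_0$, attach one pendant edge for each step index and each non-negative length. Contract edges of length zero. All coordinates start at their roots.

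At step $t$, each model $i$ with a finite charge contributes one option. It puts coordinate $i$ at $z_t$. It puts coordinate 0 at the end of the step-$t$ pendant edge below $z_t$ in copy $i$ whose length is

$$p_i^{\rm cw}|z_t|-\beta_i\phi_i(|z_t|)+\pi_t(i)\ge0.$$

A schedule defines a path that changes only the two coordinates of each chosen option. With $c=c_{\rm seen}(i)$, coordinate $i$ descends $q_i\beta_i(\phi_i(|z_t|)-\phi_i(c))$. Coordinate 0 descends $(1-q_i)\beta_i(\phi_i(|z_t|)-\mathbf 1_{\rm hold}\,\phi_i(c))$ and then the pendant edge. These descents sum to Eq. 1.

A path from the root ascends no more than it descends, so its length lies between the bill and twice the bill. The chasing optimum is therefore at most $2\,\mathrm{OPT}$.

The router calls a model whose option the chasing algorithm matches. In every coordinate, the schedule's path visits a subsequence of the algorithm's positions. Its length, and hence its bill, is at most the algorithm's cost. □

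Corollary 1 follows from this and Theorem 1.

### B.2 Theorem 1: following guides

**A splitting game.** There are $k$ partitions of $[m]$, each initially a single class. A move splits one class of one partition in two. A chooser holds one class $C_i$ of each partition and must pick one part whenever $C_i$ is split.

**Lemma 1 (Splitting).** *The chooser has a deterministic strategy that maintains a set of at least $2\ell+1$ live elements, with at most one live element in each class that is not held.*

*Proof.* The *rank* of an element is the number of indices $i$ for which it lies in $C_i$. We prove the following by induction on $h$. If the at-most-one condition holds and there are at least $m_h$ live elements, all of rank at most $h$, then the chooser can maintain the condition and keep $m_0$ elements alive forever. The lemma is the case $h=k$.

Splitting a class that is not held preserves the condition. If $h=0$, no live element lies in a held class, so there is nothing to do.

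Let $h\ge1$. When a held class splits, pick the part with more live elements, breaking ties by a fixed rule. Call the split *lossy* if the other part has live elements too. In that case keep one of lowest rank among them and kill the rest. This preserves the condition and leaves at least half of all live elements.

Let $v_r$ count the live elements of rank $r$. In a lossy split, the survivor's rank drops from some $r$ to $r-1$, and every killed element has rank at least $r$. So $(v_0,\dots,v_{h-1})$ increases lexicographically. Other splits leave it unchanged.

Within $(m_{h-1})^h$ lossy splits, some entry of this vector reaches $m_{h-1}$. Up to that moment at least $m_h2^{-(m_{h-1})^h}=m_0$ elements are alive. At that moment, kill all elements of rank $h$ and apply the induction hypothesis. □

**The guide game.** Guides start at states $x^1,x^2,\dots$ and a follower starts at $y$. In each round an adversary either moves guides or issues a request. The follower sees this, may move at any time, and must move into each request. Let $U$ be the total distance the guides have moved so far.

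**Lemma 2 (All but $\ell$ guides).** *Suppose there are $m$ guides and each request contains all but at most $\ell$ of them. Then the follower can keep its total movement at most $L_*\big(\sum_jd(y,x^j)+U\big)$ at all times.*

*Proof.* Imagine that the guides start at $y$ and first move to their true starting states. It then suffices to prove the bound $L_*U$ for guides that start at $y$.

For each coordinate $i$, take a complete graph on $[m]$ in which edge $jj'$ has the current length $d_i(x^j_i,x^{j'}_i)$. Keep all $D$ edges in one list.

Deleting edges in list order splits connected components, which gives a play of the splitting game. The strategy of Lemma 1 ends with a singleton $\{j_i\}$ in each partition. The follower keeps its $i$-th coordinate at $x_i^{j_i}$. The moves it makes while the list is fixed cost at most $U$ in total.

At each request, find the first position $a$ that holds an edge of length zero. If there is one, sort positions $a,\dots,D$ by decreasing length and recompute the $j_i$.

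*The request is served.* All zero edges now come last. Consider the stage at which exactly the positive edges have been deleted. The classes of partition $i$ are then the groups of guides with equal $i$-th coordinate, and the follower has the value of the held class.

If the follower fails an option, that option prescribes a different value in some coordinate. The guides with that value, if any, form a class that is not held, so at most one live guide matches the option. If the follower failed every option, at least $\ell+1$ live guides would lie outside the request. This is excluded.

*Sorting is cheap.* A sort from position $a$ does not change the first $a-1$ deletions. So the old and new $j_i$ are connected by coordinate-$i$ edges in positions $a,\dots,D$. The follower therefore moves at most the total length of the edges in these positions.

Let $u$ be the guides' movement since the last sort from a position at most $a$, or since the start. At that time, the edge in position $a$ was a longest one in positions $a,\dots,D$. Neither that edge nor this set of edges has been replaced since. Every length has changed by at most $u$, and the edge in position $a$ now has length zero. So all these edges had length at most $u$ then, and have length at most $2u$ now.

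The sort thus costs at most $2Du$. For fixed $a$, the time intervals charged in this way are disjoint. All sorts together cost at most $2D^2U$. □

**The follower's budget.** From now on, requests in the guide game must contain *all* guides. Let $V$ be finite, let $X$ be a non-empty tuple of guides, and let $L\ge1$. Define $h_L(y;X)$ as the infimum of the budgets $a\ge0$ for which the follower has a strategy whose movement never exceeds $a+LU$. It has four properties.

**(H1)** $0\le h_L(y;X)\le d(y,x^j)$ for every guide $j$, since the follower can join that guide and copy it.

**(H2)** $h_L$ is 1-Lipschitz in $y$ and $L$-Lipschitz in each guide. To see this, prepend a move of the follower or an imagined move of the guide.

**(H3)** Adding guides or raising $L$ does not increase $h_L$.

**(H4)** If a request $S$ contains all guides, then for each $y$ some $y'\in S$ satisfies

$$h_L(y;X)\ge d(y,y')+h_L(y';X).$$

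Indeed, the adversary may issue $S$ at once. A strategy with budget $a$ answers with some $y'\in S$ and continues with budget at most $a-d(y,y')$. Take the infimum over $a$, using that $S$ is finite.

**Lemma 3 (Two stages).** *Let $P$ index $m$ guides of $X$, and let $O\subseteq[k]$. Suppose these guides are pairwise at least $\Delta>0$ apart in every coordinate of $O$. Let $X'$ be a sub-tuple of $X$ with $h_{L'}(y;X')<a$. If $L\ge L'+2L_*+a/\Delta$, then*

$$h_L(y;X)\le2L_*\sum_{p\in P}\sum_{i\notin O}d_i(y_i,x_i^p).$$

*Proof.* Call the right-hand side $2a_0$. While $U<\Delta$, the guides in $P$ are pairwise distinct in each coordinate of $O$. An option that prescribes such a coordinate is therefore matched by at most one of them.

Delete these options from each request. All but at most $\ell$ guides of $P$ match a remaining option, and since $m>\ell$, some option remains. The follower applies Lemma 2 to the coordinates outside $O$, treating the others as one-point spaces. It spends at most $a_0+L_*U$.

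Meanwhile it simulates, from the start, a strategy for $X'$ with budget $a$ and rate $L'$. Once $U\ge\Delta$, it returns to $y$, moves to the simulated position, and copies the simulation thereafter. Since $a\le aU/\Delta$, its total movement is at most

$$2(a_0+L_*U)+a+L'U\le2a_0+LU.\qquad\square$$

### B.3 Theorem 1: the potential

**Reduction to a finite space.** Any path can be made lazy at no extra cost: at each request, change only the coordinates of one matched option, and postpone the rest. Let $V^t$ be the finite grid spanned by $s_0$ and the values prescribed up to step $t$. Then each $x$ has some $y\in S_t\cap V^t$ with $w_t(x)=w_t(y)+d(y,x)$.

Since $\lambda<1$, the minimum in Eq. 2 is attained, and only in $S_t\cap V^t$. The algorithm is thus well defined and feasible. To analyse $T$ requests we may replace $V$ by $V^T$, so we assume that $V$ is finite.

**Constants.** Let $N$ be the Ramsey number for triples with $2^k$ colours and a set of size $m+3$. Put

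$$\gamma=\frac{1-\lambda}{N+1},\qquad\lambda_n=1-n\gamma,\qquad\Gamma=\frac2\lambda,\qquad\kappa=\frac1{8\Gamma L_*km},$$

$$L_n=n\Big(2L_*+\frac2{\gamma\kappa}\Big),\qquad\Lambda=2+\frac{\Gamma L_N}\gamma,\qquad\alpha_n=\Lambda^{N-n}.$$

Then $\lambda_N=\lambda+\gamma$. Since $\sum_{j>n}\alpha_j<\alpha_n/(\Lambda-1)$, we also have

$$\sum_{j>n}\alpha_j\le\frac{\alpha_n}2,\qquad\Gamma L_N\sum_{j>n}\alpha_j<\gamma\alpha_n.\tag{3}$$

**Definition.** Fix a 1-Lipschitz function $w$ and a tuple $X=(x^1,\dots,x^N)$. Set $G_1=0$. For $n\ge2$, set

$$h_n(y)=h_{L_n}(y;x^1,\dots,x^{n-1}),$$

$$G_n(x)=\min_y\big\{w(y)+\lambda_n\big(d(x,y)+\Gamma h_n(y)\big)\big\},\qquad e_n=G_n-w.$$

These functions depend on $X$ only through $x^1,\dots,x^{n-1}$. The potential is

$$\Phi(w)=\min_XF(X),\qquad F(X)=\sum_{n=1}^N\alpha_n\big(w(x^n)-G_n(x^n)\big).$$

If $o$ minimises $w$, then $e_n(o)\ge0$ for every tuple and every $n\ge2$. Taking $X=(o,\dots,o)$ gives

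$$\Phi(w)\le\alpha_1\min w.\tag{4}$$

For $2\le r<n$ we have $\lambda_r\ge\lambda_n+\gamma$, and $h_r\ge h_n$ by (H3). Also $d(x,y)+\Gamma h_r(y)\ge h_r(x)$ by (H2). Hence

$$e_r(x)\ge e_n(x)+\gamma h_r(x).\tag{5}$$

**Lemma 4 (Locality).** *Let $n\ge2$. If a request $S$ contains $x^1,\dots,x^{n-1}$, then the minimum defining $G_n(x)$ is attained in $S$.*

*Proof.* Replace $y$ by the point $y'$ from (H4). The term $w(y)+\lambda_nd(x,y)$ rises by at most $2d(y,y')$. The term $\lambda_n\Gamma h_n(y)$ falls by at least $2d(y,y')$. □

**Lemma 5 (Minimisers).** *If $X$ minimises $F$, then (a) no $x^n$ is dominated, and (b) $e_N(x)\le0$ for all $x$.*

*Proof.* (a) Suppose $w(x^n)=w(y)+\rho$ with $\rho=d(x^n,y)>0$, and replace $x^n$ by $y$. The function $G_n$ is $(1-\gamma)$-Lipschitz, so term $n$ falls by at least $\alpha_n\gamma\rho$. By (H2), each later term $j$ rises by at most $\alpha_j\Gamma L_N\rho$. By Eq. 3, $F$ decreases, a contradiction.

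(b) Let $E_n=\max_xe_n(x)$. By Eq. 5, $E_2\ge\dots\ge E_N$. Suppose that $E_N>0$.

*Each reference is nearly a greedy choice.* Let $z$ maximise $e_n$, and compare $X$ with $(x^1,\dots,x^{n-1},z,o,\dots,o)$. Minimality gives $\sum_{j\ge n}\alpha_je_j(x^j)\ge\alpha_nE_n$. For $j>n$ we have $e_j(x^j)\le E_n$, so Eq. 3 gives $e_n(x^n)\ge E_n/2$. Taking $y=x^n$ in the definition of $G_n(x^n)$ yields

$$E_n/2\le e_n(x^n)\le\Gamma h_n(x^n).\tag{6}$$

In particular $e_n(x^n)\ge0$, so Eq. 5 gives

$$h_r(x^n)\le E_r/\gamma\qquad(2\le r<n).\tag{7}$$

*Some reference is redundant.* Colour each triple $a<b<c$ in $[N]$ by the set

$$\{i:\ d_i(x_i^a,x_i^b)\ge\kappa E_c\}.$$

Take a set of size $m+3$ whose triples all have the same colour $O$. Write it as $P\cup\{r,n,n'\}$, with $|P|=m$ and $\max P<r<n<n'$.

The triples $(p,p',r)$ show that the guides in $P$ are pairwise at least $\Delta=\kappa E_r$ apart in each coordinate of $O$. The triples $(p,n,n')$ show that $d_i(x_i^p,x_i^n)<\kappa E_{n'}\le\kappa E_n$ for $p\in P$ and $i\notin O$.

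Apply Lemma 3 with follower $x^n$, guides $x^1,\dots,x^{n-1}$, sub-tuple $x^1,\dots,x^{r-1}$, and budget $a=2E_r/\gamma$. Eq. 7 shows that this budget suffices, and $L_n\ge L_r+2L_*+a/\Delta$ by the definition of $L_n$. We obtain

$$\Gamma h_n(x^n)\le2\Gamma L_*mk\kappa E_n=E_n/4.$$

This contradicts Eq. 6. □

**Lemma 6 (One request).** *For every $t$,*

$$\Phi(w_t)-\Phi(w_{t-1})\ge\lambda d(s_{t-1},s_t)+w_t(s_t)-w_{t-1}(s_{t-1}).$$

*Proof.* Let $S=S_t$. We have $w_t(x)=\min_{y\in S}\{w_{t-1}(y)+d(y,x)\}$, so $w_t\ge w_{t-1}$, with equality on $S$. For $\theta\ge0$ put

$$w^\theta=\min\{w_{t-1}+\theta,\,w_t\},\qquad g(\theta)=\min_y\{w^\theta(y)+\lambda d(s_{t-1},y)\}.$$

The function $w^\theta$ is 1-Lipschitz. It equals $w_{t-1}$ at $\theta=0$ and $w_t$ for large $\theta$.

All quantities below are continuous and piecewise linear in $\theta$, and *slope* means right derivative. The slope of a finite minimum is the least slope among its current minimisers. Each $w^\theta(x)$ has slope 0 or 1, so the same holds for $g$ and for each $G_n(x)$.

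States in $S$ have slope 0. A state $x\notin S$ with slope 0 satisfies $w^\theta(x)=w_t(x)$, so it is dominated by a state of $S$.

Fix $\theta$ and a minimiser $X$ of $F$ for $w^\theta$. There are two cases.

*Some reference lies outside $S$.* Let $x^n$ be the first one. By Lemma 4, $G_1,\dots,G_n$ do not depend on $\theta$. So the terms before $n$ have slope 0. By Lemma 5(a), term $n$ has slope $\alpha_n$. Each later term $j$ has slope at least $-\alpha_j$. Thus $F(X)$ has slope at least $\alpha_n-\sum_{j>n}\alpha_j\ge1$.

*All references lie in $S$.* By Lemma 4, $F(X)$ has slope 0. Let $s$ attain the minimum in $g(\theta)$. The triangle inequality gives $w^\theta(s)\le w^\theta(y)+\lambda d(s,y)$ for all $y$. By Lemma 4,

$$G_N(s)\ge\min_{y\in S}\{w^\theta(y)+(\lambda+\gamma)d(s,y)\}\ge w^\theta(s)+\gamma\,d(s,S).$$

Lemma 5(b) now forces $s\in S$, so $g$ has slope 0.

In both cases the slope of $F(X)$ is at least that of $g$. The same therefore holds for $\Phi(w^\theta)$. Integrate over $\theta$, using $g(0)\le w_{t-1}(s_{t-1})$ and $g(\theta)=w_t(s_t)+\lambda d(s_{t-1},s_t)$ for large $\theta$. □

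**The ratio.** Under $w_0=d(s_0,\cdot)$, every state except $s_0$ is dominated. By Lemma 5(a) the minimiser is $(s_0,\dots,s_0)$, and (H1) gives $\Phi(w_0)=0$. Summing Lemma 6 and using Eq. 4,

$$\lambda\,\mathrm{ALG}\le\Phi(w_T)\le\Lambda^{N-1}\,\mathrm{OPT}.$$

So we may take $f=\Lambda^{N-1}/\lambda$.

**Its size.** Let $\lambda=\frac12$. Raising $\ell$ only enlarges the problem, so assume $\ell\ge k$. Then $m_0^2\ge2(k+2)$, and $\log_2m_h\le2(m_{h-1})^k$ for $h\le k$.

The numbers $\mu_h=(m_h)^{k+2}$ therefore satisfy $\mu_h\le2^{\mu_{h-1}}$. This gives $\log^*m\le k+\log^*(k+\ell)+O(1)$. Since $2^k\le m$, the number $N$ is at most doubly exponential in a polynomial of $m$. Finally $\Lambda\le N^{O(1)}$, so $\log^*f\le\log^*m+O(1)$. This proves Theorem 1. □

### B.4 Theorem 2 and Corollary 2

Let $\mathcal T$ be the interval $[0,1]$ rooted at 0, or a star rooted at its centre. Its diameter is at most 2. All points used below have rational distance from the root. Fix $k$, and set

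$$n_2=3,\qquad n_j=2^{n_{j-1}-1}.$$

By induction, $n_j\ge\mathrm{tow}(j-2)+2$.

The next lemma builds a request sequence that is cheap for $j$ light servers when a heavier server stands anywhere in a given set $A$, and expensive when the heavier servers all stand outside $A$.

**Lemma 7 (Forcing a set).** *Let $2\le j<k$, let $Z\subset\mathcal T$ be finite, and let $R\ge1$. There are a finite set $Y$ with $Z\subseteq Y\subset\mathcal T$, weights $\beta_1,\dots,\beta_j>0$, and a number $c>0$ with the following property. Each $A\subseteq Z$ of size $n_j$ has a request sequence $\sigma(A)$ in $Y$ such that, for servers $1,\dots,j$ moving in $Y$ from any start:*

*(a) for every $a\in A$, they can serve all requests not at $a$ at cost at most $c$;*

*(b) for every $H\subseteq Y\setminus A$ with $|H|\le k-j$, serving all requests outside $H$ costs at least $Rc$.*

*Proof.* For $j=2$, take $Y=Z$, unit weights and $c=4$, and let $\sigma(A)$ cycle through the three points of $A$. Two of the points can be covered once and for all, which gives (a). Serving all three forces a move in every cycle, so enough cycles give (b).

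Let $j\ge3$. Put $\nu=n_{j-1}-1$, $W=k(2\nu+2)$ and $Q=\lceil R(W+1)\rceil$. Label the points of $A$ as $a_v$ for $v\in\{0,1\}^\nu$.

*A list of small sets.* Choose $\epsilon$, with $1/\epsilon$ an integer, small enough for two conditions. The points of $Z$ are at least $\epsilon$ apart. One edge of $\mathcal T$ contains $k$ disjoint intervals of length $4\epsilon$, each at distance at least $\epsilon$ from $Z$.

Let $\epsilon_s=\epsilon Q^{1-s}$. In each interval, with midpoint $p_\emptyset$, define

$$p_v=p_\emptyset+\sum_{s\le|v|}(2v_s-1)\epsilon_s$$

for binary strings $v$ of length at most $\nu$. Since $Q\ge3$, these points are distinct and lie in the interval.

Let $v^{(s)}$ be the first $s$ bits of $v$ with the last one flipped. For $|v|=\nu$, put

$$E(v)=\{a_v\}\cup\{p_{v^{(s)}}:1\le s\le\nu\}.$$

This set has $n_{j-1}$ points. Let $\tau(v)$ be the one-item list $E(v)$ when $|v|=\nu$. For shorter $v$, let $\tau(v)$ be $Q$ repetitions of $\tau(v0)\tau(v1)$.

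The full list has one *section* for each of the $k$ intervals, consisting of $1/\epsilon$ repetitions of that interval's $\tau(\emptyset)$. A *walk* through a list picks one point from each set, in order.

*Skipping one label is cheap.* Fix $u\in\{0,1\}^\nu$ and omit every occurrence of $E(u)$. For a proper prefix $v$ of $u$, let $v'$ be the next longer prefix. Traverse $\tau(v)$ as follows. Step from $p_v$ to $p_{v'}$. Stay there during the sibling's list, all of whose sets contain $p_{v'}$. Traverse $\tau(v')$ recursively. After all $Q$ repetitions, return to $p_v$.

The length of this walk for $\tau(\emptyset)$ is $\sum_{s=0}^{\nu-1}2Q^s\epsilon_{s+1}=2\nu\epsilon$. Including travel to each interval, the full list needs length at most $W$.

*Skipping none is expensive.* We claim the following for $|v|=s<\nu$. A walk through $\tau(v)$ that avoids $p_{v^{(1)}},\dots,p_{v^{(s)}}$ has length at least $Q\epsilon_{s+1}=\epsilon_s$. It suffices to show that each repetition of $\tau(v0)\tau(v1)$ has length at least $\epsilon_{s+1}$. We use downward induction on $s$.

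If $s=\nu-1$, the walk picks from $\{a_{v0},p_{v1}\}$ and then from $\{a_{v1},p_{v0}\}$. These two sets are at least $\epsilon_\nu$ apart.

Let $s<\nu-1$. If the walk avoids $p_{v1}$ during $\tau(v0)$, or avoids $p_{v0}$ during $\tau(v1)$, the induction hypothesis applies. Otherwise it visits both points, which are $2\epsilon_{s+1}$ apart.

This proves the claim. Taking $s=0$, every walk through one section has length at least $Q$.

*From sets to requests.* Let $J$ be the number of sets in the full list. Neither $J$ nor the points $p_v$ depend on $A$. Apply the lemma for $j-1$ to $Z$ together with all the $p_v$, with ratio $R'=2QJ$. This gives $Y$, the first $j-1$ weights, a number $c'$, and sequences $\sigma'(E)$.

Let $\delta\in(0,1]$ be a lower bound on distances between distinct points of $Y$. Set

$$\beta_j=R'c'/\delta,\qquad c=(W+1)\beta_j.$$

Form $\sigma(A)$ by replacing each set $E$ in the list with $\lceil Q/\delta\rceil$ consecutive runs of $\sigma'(E)$.

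For (a), let $a=a_u$ and move server $j$ along the cheap walk. Each set then contains either server $j$ or the exempt point $a$. So the lighter servers pay at most $c'$ per run, and at most $2JQc'/\delta=\beta_j$ in all. Server $j$ pays at most $W\beta_j$.

For (b), choose a section whose interval misses $H$. All its sets miss $H$. Consider a run of $\sigma'(E)$ in this section that starts with server $j$ outside $E$. If server $j$ moves, it pays at least $\beta_j\delta$. If it stays, add its position to $H$. The induction hypothesis then charges at least $R'c'=\beta_j\delta$.

So if server $j$ never visits some set during that set's runs, the cost is at least $Q\beta_j$. Otherwise it traces a walk through the section, which also costs at least $Q\beta_j$. Finally, $Q\beta_j\ge Rc$. □

**The heaviest server.** Let $n=n_{k-1}$. For Theorem 2(i), let $Z_0$ be the leaves of a star with $n+1$ edges. For (ii), let $Z_0=\{0,1/n,\dots,1\}$. Apply Lemma 7 with $j=k-1$ and $R=5n^2$ to $Z_0$ together with the root, where all servers start.

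Let $\delta\in(0,1]$ bound distances in $Y$ from below. Scale the weights so that $Rc=\delta$, and give server $k$ weight 1. A *phase excluding $z\in Z_0$* consists of $\lceil4/\delta\rceil$ runs of $\sigma(Z_0\setminus\{z\})$.

If server $k$ stands in $Z_0\setminus\{z\}$, the other servers can complete the phase for at most $5c/\delta=1/n^2$. If it never visits that set, each run costs at least $\delta$, either by its own move or by Lemma 7(b). The phase then costs at least 4.

Given an online algorithm, keep a marker in $Z_0$. After each phase, put it at the first point of $Z_0\setminus\{z\}$ that server $k$ occupied during the phase. If there is none, choose a point of that set by a fixed rule. The marker's path is no longer than server $k$'s path plus a detour of length 4 for each missed phase and an initial move. Its length $C$ therefore satisfies

$$C\le2\,\mathrm{ALG}+2.$$

It remains to apply the two classical paging adversaries to the marker.

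*(i) Randomised.* Run $T$ phases, excluding independent uniform points. In each phase the marker must move distance 2 with probability $1/(n+1)$. So $\mathbb E[\mathrm{ALG}]\ge T/(n+1)-1$.

Offline, cut the sequence greedily into maximal segments that exclude at most $n$ distinct points, and park server $k$ at a remaining point. Segment lengths are i.i.d. with mean $(n+1)H_n$, where $H_n$ is the harmonic number. By the elementary renewal theorem,

$$\mathbb E[\mathrm{OPT}]\le\frac{(2+o(1))T}{(n+1)H_n}+\frac T{n^2}\le\frac{(4+o(1))T}{(n+1)H_n}.$$

Letting $T\to\infty$, the ratio is at least $H_n/4\ge(\ln n)/4\ge\mathrm{tow}(k-4)/6$.

*(ii) Deterministic.* In each phase, exclude the marker's current position. Then $C\ge T/n$.

Maintain $n$ offline solutions whose heaviest servers occupy the other $n$ points of $Z_0$. When the marker moves from $z$ to $z'$, the solution at $z'$ moves to $z$ before the next phase. These moves total $C$, so

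$$\mathrm{OPT}\le C/n+T/n^2+O(1)\le4\,\mathrm{ALG}/n+O(1).$$

Since ALG grows without bound, the ratio is at least $n/4\ge\mathrm{tow}(k-3)/4$. This proves Theorem 2. □

**Corollary 2.** Scale $Y$ so that all depths are integers. Give each edge of $\mathcal T$ its own token, and identify the point at depth $c$ on that edge with the token repeated $c$ times. On the line, all prompts are then prefixes of one text.

Set $p_i^{\rm cw}=\beta_i$. Eq. 1 becomes the weighted distance that server $i$ descends when it moves to the prompt. Every router is thus a server algorithm, and every lazy server solution is a schedule. Total movement equals twice the bill minus the servers' final weighted depth, which is bounded because $Y$ is finite. Both lower bounds therefore carry over. □
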